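# Instance-Optimal Private Release of Adaptive Linear Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorization mechanisms privately answer a workload $Q$ of linear queries with error about $\gamma_2(Q)$. Nikolov and Tang recently matched this bound, up to poly-logarithmic factors, for adaptively chosen queries. The bound pays for every element of the data universe, and is known to be optimal only for large worst-case datasets. We give a polynomial-time differentially private mechanism that answers adaptively chosen queries with error
$$(1+\gamma_2(Q|_X))\cdot \mathrm{polylog}/\varepsilon,$$
where $Q|_X$ keeps only the columns of the records *present in the private dataset* $X$. For counting queries and constant $\varepsilon$, this is optimal up to poly-logarithmic terms on every workload and every dataset. Even an offline mechanism designed for the pair $(Q,X)$, and required to be accurate only on subsets of $X$, can do no better. The best factorization of $Q|_X$ cannot be published. Our mechanism instead maintains a public partition of the universe, and turns each failure to factor the queries into progress in locating the data.

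## 1 Introduction

A private mechanism must behave almost identically whether or not any one record is present. In this paper a dataset is a finite multiset over a universe $\mathcal U$ of size $N$. Two datasets are neighbors if they differ by the insertion of one record.

**Definition 1.1 (Differential privacy [DMNS06]).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(X)\in S]\le e^\varepsilon\Pr[\mathcal M(X')\in S]+\delta$ for all neighbors $X,X'$ and all events $S$.

This condition constrains the mechanism on all datasets, including ones that look nothing like the data being analyzed. Must the error be governed by those datasets too? Queries that are complicated over the universe can be simple on the actual records. For example, high-dimensional halfspace queries are just thresholds if the records lie on a line. We would like a mechanism that benefits from such structure without being told about it, even when the analyst picks each query after seeing the earlier answers.

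### Linear Queries and Factorization

A linear query is a function $q:\mathcal U\to[-1,1]$. Its answer is $q(X)=\sum_u h_uq(u)$, where $h$ is the histogram of $X$. It is a counting query if its values are $0$ and $1$. We identify a workload of $m$ queries with a matrix $Q\in[-1,1]^{m\times\mathcal U}$.

Given $Q=LR$, the factorization mechanism adds Gaussian noise to $Rh$ and multiplies by $L$ [LMH+15, ENU20]. The best choice has error proportional to
$$\gamma_2(Q)=\min\{\|L\|_{2\to\infty}\|R\|_{1\to2}:LR=Q\},$$
where the two norms are the largest row norm of $L$ and the largest column norm of $R$. No mechanism does better on all sufficiently large datasets [ENU20]. Nikolov, Tang, and Ullman [NTU26] nearly matched this error for oblivious online queries. Nikolov and Tang [NT26] did so for adaptive queries.

### The Cost of a Single Instance

Let $Q|_X$ be the submatrix of $Q$ with one column for each distinct element of $X$. Its $\gamma_2$ norm can be $O(1)$ while $\gamma_2(Q)$ is of order $\sqrt m$. We measure error against the following benchmark.

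**Definition 1.2 (Instance error).** $\mathrm{opt}(Q,X)$ is the infimum of all $\alpha$ such that some offline $(1,1/100)$-differentially private mechanism has maximum error at most $\alpha$ on $Q$, with probability $0.95$, on every sub-dataset of $X$.

The competing mechanism may depend on both $Q$ and $X$. Any error guarantee that cannot increase when records are deleted is at least $\mathrm{opt}(Q,X)$. This includes guarantees in terms of the size of the dataset, its support, or its rank.

### Our Results

Our main result shows that the elements absent from the dataset cost only logarithmic factors.

**Theorem 1.3 (Main Upper Bound, Informal; full version in Section 5).** There is a polynomial-time $(\varepsilon,\delta)$-differentially private mechanism that, with high probability, answers $m$ adaptively chosen linear queries $Q$ on any dataset $X$ of at most $n$ records with error
$$(1+\gamma_2(Q|_X))\cdot\mathrm{polylog}(Nmn/\delta)/\varepsilon .$$

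A standard reconstruction argument shows that this is the right quantity.

**Theorem 1.4 (Lower Bound, Informal; full version in Section 4).** For every $Q$ and $X$, we have $\mathrm{opt}(Q,X)\ge\gamma_2(Q|_X)/\mathrm{polylog}(Nm)$.

Since $\gamma_2(Q|_X)\le\gamma_2(Q)$, Theorem 1.3 recovers the upper bound of [NT26] for bounded queries, up to logarithms. To our knowledge it is new even for offline queries. For constant $\varepsilon$, it also gives a poly-logarithmic competitive ratio at every dataset size, where [NTU26] left a polynomial gap. We have not optimized the logarithms, and their exponent is large.

The difficulty is that a good factorization of $Q|_X$ reveals information about $X$, and must keep changing as queries arrive. Our mechanism only ever factors public matrices. It has three ingredients.

The first is a *responder* for a public set of elements that holds at most $K$ records. It factors each query tentatively, and guesses the value of the one new measurement by multiplicative weights. If a private test accepts the guess, the query is forgotten. Only $K/\mathrm{polylog}$ queries are ever kept, and only their $\gamma_2$ norm matters.

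The second ingredient deals with kept queries whose norm grows too large. We then evict a *scattered* set of elements, meaning a set with no large subset of small $\gamma_2$ norm. The records in a scattered set must be atypical of it, because they do have small norm. Once they outnumber the kept queries by a poly-logarithmic factor, a single Gaussian release finds a small part of the set that contains most of them.

The third is a schedule that serves evicted elements while they accumulate. An element moves to a new stage either as part of a small fraction of the universe, or as part of a set that holds a small fraction of the data. No record can move more than logarithmically many times. This bounds both the error and each record's privacy loss.

### Related Works

Muthukrishnan and Nikolov [MN12] proved lower bounds through hereditary discrepancy, and Section 4 is their argument. Nikolov, Talwar, and Zhang [NTZ13] nearly matched such bounds offline, in $\ell_2$ error, for the worst dataset of each size. For adaptive counting queries and maximum error, [NTU26] obtain roughly $(nD)^{1/3}$ where the discrepancy lower bound is $D$.

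Dataset-specific optimality has been studied in [AD20, HLY21, DKSS23]. Definition 1.2 relaxes the subset benchmark of [DKSS23], which considers only subsets that miss few records. Private mean estimators that adapt to an unknown covariance appear in [BGS+21, DJY+24]. These results are offline.

We use the online factorization of [NTU26] and the layered iterative database construction (IDC) of [NT26] as subroutines. Our privacy analysis uses target charging [CL23], in the weighted form introduced in [NT26]. It is applied to each element separately, in the spirit of [KMS21, FZ21]. The responder combines private multiplicative weights [HR10] with the second-order analysis of [CMS07]. The optimization problem in Section 3 is a constrained relative of robust scatter estimation [KT91] and of Forster's transform [For02].

## 2 Preliminaries

### 2.1 Notational Conventions

- The number of queries $m$ and an upper bound $n$ on $|X|$ are public. The bound $n$ is needed only for accuracy.
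- We fix $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1)$, and set
$$\Lambda=\lceil\log_2(4Nmn/(\delta\beta))\rceil,\qquad \eta=1/(16\Lambda).$$
- $Q_t$ consists of the first $t$ queries. For a matrix $A$, we write $A_u$ for column $u$ and $A|_Y$ for the columns in $Y$.
- $h(Y)=\sum_{u\in Y}h_u$ counts the *records* in $Y$, while $|Y|$ counts its *elements*.
- The symbol $\lesssim$ hides absolute constants. Running times treat linear algebra over the reals as exact.

### 2.2 Matrix Factorization Norms

The function $\gamma_2$ is a norm, and it does not increase on submatrices. It is at most the largest row norm, and at most the largest column norm. On a block-diagonal matrix it equals the maximum over the blocks. For a matrix with $m$ rows, $\gamma_2(A)\lesssim\log(2m)\,\mathrm{herdisc}(A)$ [MNT20], where
$$\mathrm{herdisc}(A)=\max_Y\min_{x\in\{\pm1\}^Y}\|A|_Yx\|_\infty .$$

**Lemma 2.1 (Online factorization [NTU26, NT26]).** There is a polynomial-time online algorithm that receives at most $m$ rows $p_1,p_2,\ldots\in[-1,1]^{\mathcal U}$. On receiving $p_k$, it outputs $r_k\in\mathrm{span}(p_1,\dots,p_k)$ and $\ell_k\in\mathbb R^k$ such that
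$$p_k=\sum_{i\le k}\ell_{k,i}r_i,\qquad \max_u\sum_{i\le k}r_i(u)^2\le1,\qquad \|\ell_k\|_2\lesssim\Lambda^4\big(1+\gamma_2(p_1,\dots,p_k)\big).$$

The row-arrival theorem of [NTU26] gives $\|\ell_k\|_2=O(\gamma_2\log^{1/2+c}(2\gamma_2/\|p_1\|_\infty)\log^3N)$ for any fixed $c>0$. The form with one new row per step, lying in the span of the queries, is the construction in [NT26, Proposition 3.2 and Corollary 3.3]. To remove the dependence on $p_1$, add a dummy column and feed in its indicator first.

### 2.3 Tools for Interactive Differential Privacy

An interactive mechanism is private if, for every adaptive analyst, the transcript satisfies Definition 1.1. Our mechanism reads the data through two primitives, both with noise scale $b$.

- $\mathsf{Test}(r,J)$ takes $r:\mathcal U\to[-1,1]$ and an interval $J$, and draws $Z\sim\mathrm{Lap}(b)$. It returns $\mathsf{Inside}$ if $r(X)+Z\in J$, and otherwise returns the number $r(X)+Z$. *Only when it returns a number*, it charges each element $u$ the amount $r(u)^2$.
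- $\mathsf{Gauss}(\phi)$ takes vectors $\phi(u)$ of norm at most $1$. It returns $\sum_uh_u\phi(u)+\xi$ with $\xi\sim\mathcal N(0,b^2I)$, and charges each $u$ the amount $\|\phi(u)\|_2^2$.

**Lemma 2.2 (Target charging, after [CL23, NT26]).** Suppose an algorithm reads $X$ only through a bounded number of adaptively chosen calls to these primitives. Suppose also that, in every execution, each element is charged at most $\Delta$ in total. The algorithm is $(\varepsilon,\delta)$-differentially private if
$$b\ge\frac{32}{\varepsilon}\max\Big\{\sqrt{\Delta\ln(2/\delta)},\ \ln(2/\delta)\Big\}.$$

**Lemma 2.3 (Layered IDC [NT26, Section 5.3]).** Let $M$ be a public matrix to which at most $m$ rows are appended adaptively, with $\|M_u\|_2\le1$ for all $u\in\mathcal U$. For every $a>0$ there is an algorithm that estimates $\langle\ell,Mh\rangle$ for adaptively chosen vectors $\ell$, using at most $\Lambda$ calls to $\mathsf{Test}$ for each. In every execution it charges $u$ at most $\Lambda\|M_u\|_2^2$. If all its Laplace variables have absolute value at most $a/2$, every estimate has error at most $3a\sqrt\Lambda\,\|\ell\|_2$.

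Appendix A contains short proofs of both lemmas in the form stated here.

## 3 Separating Easy Columns from the Rest

This section does not involve the dataset. Its first lemma embeds the columns of a matrix so that every subset of small $\gamma_2$ norm is close to a subspace that most columns avoid.

**Lemma 3.1 (Embedding).** Given $A\in[-1,1]^{T\times P}$ and $\Gamma\ge1$, one can compute, in time $\mathrm{poly}(T,|P|,\Gamma)$, a set $F\subseteq P$ and unit vectors $z_u\in\mathbb R^T$ for $u\in P\setminus F$ with the following properties.

1. $\gamma_2(A|_F)\le2\Gamma$.
2. For every $\gamma>0$ and every $Y\subseteq P\setminus F$ with $\gamma_2(A|_Y)\le\gamma$, there is an orthogonal projection $\Pi$ such that
$$\|\Pi z_u\|_2^2\ge\tfrac12\ \text{ for all }u\in Y,\qquad \sum_{u\in P\setminus F}\|\Pi z_u\|_2^2\le8(\gamma/\Gamma)^2|P|.$$
In particular, $|Y|\le16(\gamma/\Gamma)^2|P|$.

*Proof.* On the compact convex set $\mathcal K=\{\Theta\succeq0:\Theta_{ii}\le\Gamma^2\text{ for all }i\}$, consider
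$$f(\Theta)=\sum_{u\in P}\ln\big(1+A_u^\top(\Theta+I)^{-1}A_u\big).$$
Write $\Sigma=\Theta+I$ and $v_u=\Sigma^{-1/2}A_u$. Then
$$H:=-\nabla f(\Theta)=\sum_{u\in P}\frac{\Sigma^{-1/2}v_uv_u^\top\Sigma^{-1/2}}{1+\|v_u\|_2^2},\qquad \langle H,\Theta\rangle\le\langle H,\Sigma\rangle\le|P|.$$
Choose $\Theta\in\mathcal K$ with $\langle H,\Theta'-\Theta\rangle\le|P|$ for all $\Theta'\in\mathcal K$. Any minimizer of $f$ qualifies. Since $\Sigma\succeq I$, the range and smoothness of $f$ are polynomially bounded, as is the diameter of $\mathcal K$. So polynomially many Frank–Wolfe steps, each a semidefinite program, also find such a point [Lac16]. We obtain
$$\langle H,\Theta'\rangle\le2|P|\qquad\text{for all }\Theta'\in\mathcal K.\tag{1}$$

Let $F=\{u:\|v_u\|_2\le1\}$, and let $z_u=v_u/\|v_u\|_2$ for $u\notin F$. We have $A_u=\Sigma^{1/2}v_u$, and the rows of $\Sigma^{1/2}$ have norm at most $\sqrt{\Gamma^2+1}$. This proves the first property.

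For the second, write $A|_Y=LR$ with $\|L\|_{2\to\infty}\le\gamma$ and $\|R\|_{1\to2}\le1$. Put $S=\Sigma^{-1/2}LL^\top\Sigma^{-1/2}$, and apply (1) to $\Theta'=(\Gamma/\gamma)^2LL^\top$. Since $\|v_u\|_2>1$ outside $F$,
$$\sum_{u\in P\setminus F}z_u^\top Sz_u\le2\sum_{u\in P}\frac{v_u^\top Sv_u}{1+\|v_u\|_2^2}\le4(\gamma/\Gamma)^2|P|.$$
Let $\Pi$ project onto the eigenspaces of $S$ with eigenvalue at least $1/2$. Then $\Pi\preceq2S$, which gives the bound on the sum. For $u\in Y$ we have $v_u=\Sigma^{-1/2}LR_u$, so
$$\|(I-\Pi)z_u\|_2^2\le\|(I-\Pi)v_u\|_2^2\le\|(I-\Pi)S(I-\Pi)\|_{\mathrm{op}}\le\tfrac12 .\qquad\square$$

**Definition 3.2 (Scattered set).** A set $B\subseteq\mathcal U$ is *$\Gamma$-scattered for $A$* if every $Y\subseteq B$ with $\gamma_2(A|_Y)\le2\Gamma$ has $|Y|\le\eta|B|/2$.

A scattered set stays scattered when rows are appended to $A$. A disjoint union of scattered sets is scattered, as one sees by intersecting $Y$ with each part.

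**Lemma 3.3 (Trimming).** There is a polynomial-time procedure $\mathsf{Trim}_\Gamma(A,G)$ that returns a set $B\subseteq G$, possibly empty, which is $\Gamma$-scattered for $A$ and satisfies
$$\gamma_2(A|_{G\setminus B})\le32\Lambda\Gamma/\sqrt\eta .$$

*Proof.* If $A$ has no rows, return $\emptyset$. Otherwise start with $P=G$, and apply Lemma 3.1 to $A|_P$ with parameter $\Gamma'=16\Gamma/\sqrt\eta$. If $|P\setminus F|\ge|P|/2$, return $B=P\setminus F$. If not, repeat on $P\setminus F$, and return $\emptyset$ once nothing is left.

Each repetition halves $P$. So $G\setminus B$ is a union of at most $\Lambda$ sets of norm at most $2\Gamma'$, and the triangle inequality gives the norm bound. If $Y\subseteq B$ has $\gamma_2(A|_Y)\le2\Gamma$, then
$$|Y|\le16(2\Gamma/\Gamma')^2\cdot2|B|=\eta|B|/2.\qquad\square$$

We will restrict queries to sets that change over time. The next lemma bounds the cost of doing so.

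**Lemma 3.4 (Interval masks).** Let $A$ have $k\le m$ rows. Let $G^1,\dots,G^k\subseteq\mathcal U$ be such that $\{s:u\in G^s\}$ is an interval for each $u$. Suppose that for every $s$, the first $s$ rows of $A|_{G^s}$ have $\gamma_2$ norm at most $\theta$. Then the matrix with entries $A_{s,u}\mathbf 1\{u\in G^s\}$ has $\gamma_2$ norm at most $2\Lambda\theta$.

*Proof.* Partition the interval of each column into dyadic intervals, using at most two of each length. This writes the matrix as a sum of at most $2\Lambda$ block-diagonal matrices. In each block the rows form a dyadic interval, say ending at $s$, and the columns lie in $G^s$. So each block has norm at most $\theta$. $\square$

## 4 Lower Bound on the Error for a Given Dataset

We show, following [MN12], that an accurate private mechanism yields partial colorings of low discrepancy.

**Lemma 4.1.** Let $\alpha>\mathrm{opt}(Q,X)$, and let $Y$ be a nonempty set of elements of $X$. Some $\chi\in\{-1,0,1\}^Y$ with at least $|Y|/5$ nonzero entries satisfies $\|Q|_Y\chi\|_\infty\le2\alpha$.

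*Proof.* Take a mechanism with error $\alpha$ as in Definition 1.2, and run it on a uniformly random histogram $x\in\{0,1\}^Y$. Let $\hat x\in\{0,1\}^Y$ be the histogram whose answers are closest to the output in $\ell_\infty$. With probability at least $0.95$, we have $\|Q|_Y(x-\hat x)\|_\infty\le2\alpha$.

Fix $u$ and the other coordinates of $x$, and let $e_i=\Pr[\hat x_u\ne i\mid x_u=i]$. Privacy gives $1-e_0\le e\cdot e_1+0.01$, and the same with $0$ and $1$ exchanged. Hence $\Pr[\hat x_u\neq x_u]\ge0.99/(1+e)>0.26$, and $\mathbb E\|x-\hat x\|_1>0.26|Y|$. The failure event contributes at most $0.05|Y|$ to this expectation. So $\chi=x-\hat x$ works for some outcome. $\square$

**Theorem 1.4 (Lower Bound, Formal).** For every workload $Q$ of $m$ queries and every dataset $X$,
$$\gamma_2(Q|_X)\lesssim\log(2m)\log(2N)\cdot\mathrm{opt}(Q,X).$$

*Proof.* Given any set of columns of $Q|_X$, apply Lemma 4.1 repeatedly to those still uncolored. After $O(\log 2N)$ steps all are colored, so $\mathrm{herdisc}(Q|_X)\lesssim\log(2N)\,\mathrm{opt}(Q,X)$. Now apply the inequality of [MNT20]. $\square$

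## 5 Instance-Optimal Adaptive Query Release

For a sufficiently large absolute constant $C_0$, set
$$\kappa=\frac{\eta^2}{500},\qquad b=\frac{C_0\Lambda^{5/2}}{\varepsilon},\qquad \zeta=C_0\Lambda b,\qquad a=\frac{8\Lambda\zeta}{\kappa}.$$
Thus $\zeta\le a/2$ and $1\le a\lesssim\Lambda^{13/2}/\varepsilon$.

Call an execution *good* if every Laplace variable has absolute value at most $\zeta$, and every call to $\mathsf{Gauss}$ has $|\langle\xi,\phi(u)\rangle|\le\zeta$ for all $u$. Bounds on charges will hold in every execution. Bounds on error will hold in good ones.

### 5.1 A Responder That Forgets Most Queries

**Algorithm 1: Responder with capacity $K$.**

The state consists of a list of *kept* queries, the matrix $M$ of their rows $r_i$ from Lemma 2.1, a layered IDC for $M$ with parameter $a$, and weights $w_u$. Initially the list is empty and $w_u=1$ for all $u\in\mathcal U$. Write $W=1+\sum_uw_u$. On query $p$:

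1. Give $p$ to the factorization algorithm. It returns a new row $r$ and coefficients with $p=\ell^\top M+c\,r$.
2. Obtain an estimate $y$ of $\langle\ell,Mh\rangle$ from the IDC.
3. Set $g=\frac KW\sum_uw_ur(u)$, and call $\mathsf{Test}(r,(g-2a,g+2a))$.
4. If the result is $\mathsf{Inside}$, return the factorization algorithm to its state before step 1. Output $y+cg$.
5. If the result is a number $z$, keep $p$ and append $r$ to $M$. Multiply each $w_u$ by $1+\sigma r(u)/2$, where $\sigma=\mathrm{sign}(z-g)$. Output $y+cz$.

The *footprint* of a responder is the union of the supports of all queries it has received.

**Lemma 5.1 (Responder).** A responder charges each element at most $\Lambda+1$, and charges nothing outside its footprint. In a good execution:

1. Its error on $p$ is $O(a\Lambda^{9/2}(1+\theta))$, where $\theta$ is the $\gamma_2$ norm of the previously kept queries together with $p$.
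2. While its footprint holds at most $K$ records, it keeps at most $2\Lambda K/a$ queries.

*Proof.* Step 3 charges only for rows that join $M$, for a total of at most $\|M_u\|_2^2\le1$. The IDC charges at most $\Lambda\|M_u\|_2^2$. Every row is a combination of received queries, so $M_u=0$ outside the footprint.

In a good execution, the value $g$ or $z$ used in the output is within $3a$ of $r(X)$. The error is therefore at most $3a(\sqrt\Lambda\|\ell\|_2+|c|)$, and Lemma 2.1 gives the first claim.

For the second, index the kept queries by $s=1,\dots,T$. Update $s$ multiplies $W$ by $1+\sigma_sg_s/(2K)$, so
$$\ln W\le\ln(N+1)+\frac1{2K}\sum_s\sigma_sg_s .$$
Now use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $\sum_sr_s(u)^2\le1$. For each $u$ this gives
$$\tfrac12\sum_s\sigma_sr_s(u)\le\ln w_u+\tfrac14\le\ln W+\tfrac14 .$$
The right side is positive. Summing over the at most $K$ records in the footprint, and combining the two displays, we get
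$$\sum_s\sigma_s(r_s(X)-g_s)\le2K\big(\ln(N+1)+\tfrac14\big)\le2K\Lambda .$$
Each term on the left is at least $3a/2$, because its test returned a number. Hence $T\le2\Lambda K/a$. $\square$

### 5.2 Locating the Records in a Scattered Set

Let $\gamma\ge1$ be a guess for the $\gamma_2$ norm on the data, and put $\Gamma=\gamma/\sqrt\kappa$. The next procedure scores each element by its similarity to the records, and selects those with high scores.

**Algorithm 2: $\mathsf{Sieve}_\Gamma(A,P,\hat n)$.**

Here $A$ has $T$ rows, and $\hat n$ is an estimate of $h(P)$. If $T=0$ or $P=\emptyset$, return $P$.

1. Apply Lemma 3.1 to $A|_P$ and $\Gamma$, obtaining $F$ and the vectors $z_u$.
2. Set $C=\frac1{|P|}\sum_{u\in P\setminus F}z_uz_u^\top+\frac\kappa TI$ and $y_u=C^{-1/4}z_u$.
3. Set $\phi(u)=\sqrt{\kappa/T}\,y_uy_u^\top$ on $P\setminus F$, and $\phi(u)=0$ elsewhere. Let $\Phi=\mathsf{Gauss}(\phi)$.
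4. Return $E=F\cup\{u\in P\setminus F:\frac T\kappa\langle\Phi,\phi(u)\rangle\ge6\hat n/\eta\}$.

Since $C\succeq(\kappa/T)I$, we have $\|y_u\|_2^2\le\sqrt{T/\kappa}$. So $\phi(u)$ has Frobenius norm at most $1$. The sieve charges each element of $P$ at most $1$, and charges no other element.

**Lemma 5.2 (Sieve).** Suppose $P$ is $\Gamma$-scattered for $A$, that $h(P)\ge\zeta T/\kappa$, and that $h(P)/2\le\hat n\le2h(P)$. If $\gamma_2(A|_X)\le\gamma$, then in a good execution
$$|E|\le\eta|P|\qquad\text{and}\qquad h(P\setminus E)\le\eta\,h(P).$$

*Proof.* We may assume $P\neq\emptyset$, in which case scatteredness forces $T\ge1$. For $u\in P\setminus F$, define the true score
$$s_u=\sum_{v\in P\setminus F}h_v\langle y_u,y_v\rangle^2 .$$
The noisy score in step 4 differs from $s_u$ by at most $\zeta T/\kappa\le h(P)$.

*Few elements are selected.* Since $\sum_uz_uz_u^\top\preceq|P|\,C$, every $v$ satisfies
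$$\sum_u\langle y_u,y_v\rangle^2=z_v^\top C^{-1/2}\Big(\sum_uz_uz_u^\top\Big)C^{-1/2}z_v\le|P|.$$
Hence $\sum_us_u\le|P|\,h(P)$. Each $u\in E\setminus F$ has $s_u\ge3h(P)/\eta-h(P)\ge2h(P)/\eta$, so $|E\setminus F|\le\eta|P|/2$. Also $|F|\le\eta|P|/2$, because $P$ is scattered.

*Few records are missed.* Let $Y$ be the set of elements of $P\setminus E$ that occur in $X$. Each has $s_u\le13h(P)/\eta$. So the matrix $\Psi=\sum_{u\in Y}h_uy_uy_u^\top$ satisfies
$$\|\Psi\|_F^2\le\sum_{u\in Y}h_us_u\le13\,h(Y)h(P)/\eta .$$
Let $\Pi$ be the projection that Lemma 3.1 provides for $Y$. Then
$$\langle\Psi,C^{1/4}\Pi C^{1/4}\rangle=\sum_{u\in Y}h_u\|\Pi z_u\|_2^2\ge h(Y)/2,$$
while
$$\|C^{1/4}\Pi C^{1/4}\|_F^2=\|\Pi C^{1/2}\Pi\|_F^2\le\mathrm{tr}(\Pi C)\le8\kappa+\kappa .$$
Cauchy–Schwarz gives $h(Y)^2/4\le117\kappa\,h(Y)h(P)/\eta$. Therefore $h(Y)\le468\kappa\,h(P)/\eta\le\eta\,h(P)$. $\square$

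### 5.3 The Main Algorithm

The algorithm runs in *phases* with guesses $\gamma=1,2,4,\dots$, and always uses $\Gamma=\gamma/\sqrt\kappa$. It has one *ladder* for each pair $(k,i)$ of nonnegative integers with $k+i<\Lambda$. A ladder has rungs $j=0,\dots,\Lambda$. Rung $j$ has:

- a set $G_j$ of current members, and a capacity $K_j=2^{j+1}a$;
- if $j<\Lambda$, an *intake* $I_j$, consisting of all elements that entered the rung since its last reset, including those that have since left;
- if $j\ge1$, a responder of capacity $K_j$.

Let $A^{(j)}$ be the matrix of the analyst's original, unrestricted queries from the rounds in which the responder of rung $j$ kept its query. To *reset* a rung means to empty $G_j$ and $I_j$ and start a new responder.

An element sent to a pair with $k+i=\Lambda$ joins the *discard set* $D$. A phase begins with every rung reset, $D=\emptyset$, and all of $\mathcal U$ on the top rung of ladder $(0,0)$.

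**Algorithm 3: Instance-optimal query release.**

On query $q_t$:

1. For each ladder $(k,i)$, in order of nondecreasing $k+i$, and for $j=\Lambda-1,\dots,0$:
   - Let $B=\mathsf{Trim}_\Gamma(A^{(j+1)},G_{j+1})$. Move $B$ from $G_{j+1}$ to $G_j$, and add it to $I_j$.
   - Call $\mathsf{Test}(\mathbf 1_{I_j},(-\infty,K_j-a/2))$.
   - If the test returns a number $\hat n$, *flush* as follows. Compute $E=\mathsf{Sieve}_\Gamma(A^{(j+1)},I_j,\hat n)$. Send each element of $G_0\cup\dots\cup G_j$ to the top rung of ladder $(k+1,i)$ if it is in $E$, and of ladder $(k,i+1)$ otherwise. Reset rungs $0,\dots,j$.
2. If $\gamma<\sqrt m$, call $\mathsf{Test}(\mathbf 1_D,(-\infty,a))$. If it returns a number, double $\gamma$ and begin a new phase.
3. On each rung $j\ge1$ of each ladder, give $q_t\mathbf 1_{G_j}$ to the responder. Release the sum $o_t$ of their outputs.

The member sets and $D$ always partition $\mathcal U$. Within a phase, an element visits at most $\Lambda$ ladders and only moves down in each. In particular, it enters any given rung at most once.

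**Lemma 5.3 (Invariants).** In a good execution with $|X|\le n$, no responder's footprint holds more records than its capacity. If in addition $\gamma\ge\gamma_2(Q_t|_X)$, then every flush of the current phase up to round $t$ satisfies the hypotheses of Lemma 5.2.

*Proof.* The top rung has capacity at least $n$. For $j<\Lambda$, the footprint is contained in $I_j$. No element enters $I_j$ between its test and step 3. So in step 3, either $I_j$ is empty or its test has just returned $\mathsf{Inside}$. In both cases $h(I_j)\le K_j$.

Consider a flush at rung $j$. Its test returned a number, so $h(I_j)\ge K_j-a\ge K_j/2\ge a$. Thus $|\hat n-h(I_j)|\le a/2\le h(I_j)/2$. By Lemma 5.1, the matrix $A^{(j+1)}$ has $T\le4\Lambda K_j/a$ rows, and so
$$\zeta T/\kappa=aT/(8\Lambda)\le K_j/2\le h(I_j).$$

Rung $j$ is reset whenever rung $j+1$ is. Hence $I_j$ is a disjoint union of sets, each scattered for a prefix of the current $A^{(j+1)}$, and so $I_j$ is scattered for $A^{(j+1)}$. Finally, $A^{(j+1)}|_X$ is a submatrix of $Q_t|_X$. $\square$

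**Lemma 5.4 (No record is discarded).** In a good execution with $|X|\le n$, if $\gamma\ge\gamma_2(Q_t|_X)$, then $h(D)=0$ in round $t$.

*Proof.* Let $N_{k,i}$ and $n_{k,i}$ be the numbers of elements and of records that have reached the pair $(k,i)$ in this phase. Take them to be zero when an index is negative.

The successive intakes of one rung are disjoint, and $\Lambda$ rungs have intakes. By Lemma 5.2, ladder $(k,i)$ therefore sends at most $\Lambda\eta N_{k,i}=N_{k,i}/16$ elements to $(k+1,i)$. Likewise, it sends at most $n_{k,i}/16$ records to $(k,i+1)$. So for $(k,i)\ne(0,0)$,
$$N_{k,i}\le\tfrac1{16}N_{k-1,i}+N_{k,i-1},\qquad n_{k,i}\le n_{k-1,i}+\tfrac1{16}n_{k,i-1}.$$
By induction,
$$N_{k,i}\le\binom{k+i}{k}16^{-k}N,\qquad n_{k,i}\le\binom{k+i}{k}16^{-i}n .$$
Suppose $k+i=\Lambda$. If $k\ge\Lambda/2$, then $N_{k,i}\le2^{-\Lambda}N<1$. Otherwise $i\ge\Lambda/2$, and $n_{k,i}\le2^{-\Lambda}n<1$. In both cases no record reaches $(k,i)$. $\square$

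**Theorem 1.3 (Main Upper Bound, Formal).** Algorithm 3 is $(\varepsilon,\delta)$-differentially private against adaptive analysts. Given the histogram, it runs in time $\mathrm{poly}(N,m,\Lambda)$. For every dataset with $|X|\le n$ and every adaptive analyst asking queries $q_1,\dots,q_m:\mathcal U\to[-1,1]$, with probability at least $1-\beta$,
$$|o_t-q_t(X)|\lesssim\frac{\Lambda^{18}}{\varepsilon}\big(1+\gamma_2(Q_t|_X)\big)\qquad\text{for all }t\le m .$$

*Proof.* **Privacy.** The entire state is determined by the queries and the outputs of the two primitives. Fix an element $u$, and consider one rung that it enters.

The element lies in the footprint of at most one responder of that rung, which charges it at most $\Lambda+1$. It also lies in at most one of the rung's successive intakes. An intake is emptied as soon as its test returns a number, so the tests and the sieve on that intake charge $u$ at most $2$.

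The element enters at most $\Lambda(\Lambda+1)$ rungs per phase, and step 2 charges it at most $1$ per phase. There are at most $\Lambda$ phases. The total charge is thus $O(\Lambda^4)$ in every execution, and Lemma 2.2 applies.

**Running time.** Each round makes $O(\Lambda^3)$ calls to the polynomial-time procedures above, and $\Gamma\lesssim\Lambda\sqrt m$.

**Accuracy.** The definition of a good execution involves $O(Nm\Lambda^4)$ random variables. Conditioned on the past, each is Laplace with scale $b$, or centered Gaussian with variance at most $b^2$. Each therefore exceeds $\zeta$ in absolute value with probability at most $2e^{-C_0\Lambda}$. The execution is good with probability at least $1-\beta$, and we assume that it is.

By Lemma 5.4, the guess is doubled only while it is smaller than the norm on the data. Hence $\gamma\le\max\{1,2\gamma_2(Q_t|_X)\}$ in round $t$.

The answer $o_t$ ignores the records in $D$ and on the bottom rungs. If $\gamma<\sqrt m$, step 2 ensures $h(D)\le3a/2$. Otherwise $\gamma\ge\sqrt m\ge\gamma_2(Q_t|_X)$, so $h(D)=0$. Each of the at most $\Lambda^2$ bottom rungs holds at most $K_0=2a$ records, by its intake test. The ignored records contribute $O(a\Lambda^2)$ to the error.

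Now fix a responder. Whenever it is asked a query, Lemma 3.3 gives
$$\gamma_2(A^{(j)}|_{G_j})\le32\Lambda\Gamma/\sqrt\eta\lesssim\Lambda^{5/2}\gamma .$$
Appending the current query raises this norm by at most $1$. This reasoning applies in the current round and in every earlier round whose query was kept. Each element belongs to $G_j$ during an interval of rounds. So by Lemma 3.4, the responder's kept queries together with its current one have norm $O(\Lambda^{7/2}\gamma)$. By Lemma 5.1, its error is $O(a\Lambda^8\gamma)$.

Summing over at most $\Lambda^3$ responders gives error $O(a\Lambda^{11}\gamma)$. The theorem follows because $a\lesssim\Lambda^{13/2}/\varepsilon$. $\square$

### 5.4 Consequences for Counting Queries

One mechanism, with no advice about the instance, achieves all of the following bounds at once.

**Corollary 5.5.** For adaptive counting queries and constant $\varepsilon$, with probability $1-\beta$ the error of Algorithm 3 in every round $t$ is at most $\Lambda^{O(1)}$ times each of these quantities:

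1. $1+\mathrm{opt}(Q_t,X)$.
2. The least worst-case error achievable for $Q_t\ne0$ on datasets of size at most $n$, by an offline mechanism with the privacy and confidence of Definition 1.2.
3. $1+\sqrt r$, where $r$ is the rank of $Q_t|_X$, the largest answer so far, or the largest number of queries satisfied by one record.
4. $n^{1/2-1/(2d)}$, if the queries are halfspaces and the records lie in an unknown affine subspace of fixed dimension $d\ge1$.

*Proof.* The first item combines Theorems 1.3 and 1.4. For the second, the worst-case error is at least $\mathrm{opt}(Q_t,X')$ for every $X'$ of size at most $n$. Apply Theorem 1.4 to $X$, and also to a one-record dataset on which $Q_t$ is nonzero.

The third follows from $\gamma_2(A)\le\sqrt{\mathrm{rank}A}$ for matrices with entries in $[-1,1]$ [LMSS07], and from the row and column norm bounds. The fourth follows from the bound $O_d(n^{1/2-1/(2d)})$ on the discrepancy of halfspaces in $\mathbb R^d$ [Mat95], together with [MNT20]. $\square$

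**Remark 5.6.** Some power of $\log N$ is necessary in Theorem 1.3, even offline. The one-way marginals on $\{0,1\}^d$ require error $\Omega(n)$ for some $n=\tilde\Theta(\sqrt d)$, with constant $\varepsilon$ and $\delta\ll1/n$ [BUV14]. On the other hand, $\gamma_2(Q|_X)\le\sqrt n$ always holds. We do not claim that the factor $1/\varepsilon$ is optimal on every instance when $\varepsilon$ is small.

## A Additional Proofs

*Proof of Lemma 2.2.* Fix an analyst and neighbors $X,X'$ that differ in a copy of $u$. Put $\lambda=2\ln(2/\delta)/\varepsilon$, so that $1\le\lambda\le b/16$. Condition on the history before a call, and let $\mathcal L$ be the log-likelihood ratio of its output under $X$ against $X'$. We claim that, under $X$,
$$\mathbb E\exp\big(\lambda\mathcal L-64\lambda^2b^{-2}\cdot(\text{charge to }u)\big)\le1.\tag{2}$$

For $\mathsf{Gauss}$, this follows from $\mathbb Ee^{\lambda\mathcal L}=\exp(\lambda(\lambda+1)\|\phi(u)\|_2^2/(2b^2))$.

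For $\mathsf{Test}$, let $\tau=|r(u)|/b$, so that $|\mathcal L|\le\tau$. Let $p$ be the probability that a number is returned. The variable $V=e^{-\mathcal L}-1$ has mean zero, satisfies $|V|\le2\tau$, and is constant on the event $\mathsf{Inside}$. Therefore $\mathbb E|V|\le4\tau p$ and $\mathbb EV^2\le8\tau^2p$. Taylor's theorem gives $e^{\lambda\mathcal L}=(1+V)^{-\lambda}\le1-\lambda V+2\lambda^2V^2$, so
$$\mathbb Ee^{\lambda\mathcal L}\le1+16\lambda^2\tau^2p .$$
The charge term in (2) lowers this expectation by at least $(1-e^{-64\lambda^2\tau^2})e^{-\lambda\tau}p\ge16\lambda^2\tau^2p$. This proves (2).

Applying (2) to the calls in turn, the total privacy loss satisfies
$$\mathbb Ee^{\lambda\mathcal L_{\rm tot}}\le e^{64\lambda^2\Delta/b^2}\le e^{\lambda\varepsilon/2}.$$
By Markov's inequality, $\Pr[\mathcal L_{\rm tot}>\varepsilon]\le e^{-\lambda\varepsilon/2}\le\delta$. This implies $(\varepsilon,\delta)$-differential privacy. $\square$

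*Proof of Lemma 2.3.* We recall the construction of [NT26]. Keep an estimate $\hat x$ of $x=Mh$, and an orthogonal decomposition $V_1\oplus\dots\oplus V_{\Lambda+1}$ of its space. Each new coordinate joins $V_1$, with estimate $0$.

Given $\ell$, go through $j=1,\dots,\Lambda$. Let $v$ be the unit vector along the projection of $\ell$ onto $V_j$, and skip $j$ if that projection is zero. Test $v^\top M$ against the interval of radius $2a$ around $\langle\hat x,v\rangle$. If a number $z$ is returned, move $\hat x$ along $v$ until $\langle\hat x,v\rangle=z$, and transfer the direction $v$ from $V_j$ to $V_{j+1}$. At the end, output $\langle\ell,\hat x\rangle$.

Directions only move to later layers, so those that leave a given layer are orthonormal. Each layer therefore charges $u$ at most $\|M_u\|_2^2$.

Suppose all noise is at most $a/2$ in absolute value. A transfer lowers the squared norm of the $V_j$-component of $x-\hat x$ by at least $9a^2/4$. It raises that of the $V_{j+1}$-component by at most $a^2/4$. So for $j\ge2$, at most one ninth as many directions leave $V_j$ as enter it. At most $m$ directions enter $V_2$, and hence none reaches $V_{\Lambda+1}$.

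After $\ell$ is processed, its component in each layer is either zero or points in a direction whose test returned $\mathsf{Inside}$. The error in such a direction is at most $5a/2$. Cauchy–Schwarz over the layers gives the stated bound. $\square$
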